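# Sharp Limits on Knots and Penalty for Semiparametric Quantile Regression Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric quantile regression imputation replaces missing responses by penalized spline regression quantiles at uniformly distributed levels. We determine which power-law tuning rates make the resulting estimator root-$n$ efficient for all tail indices below $1/(2+\gamma)$. We assume one covariate, responses missing at random, a smooth response probability, smooth conditional quantiles with regular tails, and infinitely many imputations. The target is the mean of a smooth function of at most linear growth. For splines of degree $p$, a difference penalty of order $2\le m\le p$, and $K\asymp n^\kappa$ knots with $1/(4p+4)<\kappa<1/2$, the admissible exponents of a vanishing normalized penalty form an explicit interval. Outside it, we construct examples in which the root-$n$ rate is missed by a power of $n$. Without a penalty, the exact condition is $\kappa\le\gamma/(2+2\gamma)$. Exactly one of these penalty rates, $\lambda_n\asymp n^{-1/2}K^{2m-1}$, is valid for every $\gamma>0$.

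*Key Words*: heavy tails, imputation, penalized splines, quantile regression, semiparametric efficiency.

## 1 Introduction

An imputed data set is most useful when it preserves the whole conditional distribution of the missing variable. Chen and Yu (2014, 2016) pursued this aim through semiparametric quantile regression imputation (SQRI), and Berg and Yu (2019) extended the method to complex surveys. SQRI draws a level $\tau$ uniformly from $(0,1)$, fits a penalized B-spline quantile regression at that level, and imputes the fitted values. Chen and Yu (2014) state a root-$n$ normal limit with $K=O(n^{1/(2p+3)})$ knots, an upper bound on the penalty, and a moment of order $2+\gamma$ for some $\gamma>0$. Their tuning rates do not depend on $\gamma$.

The levels are not trimmed, however, and the same tuning is used at every level. Near zero or one, a heavy penalty flattens the fitted curve, while a light penalty lets it follow individual observations. With heavy tails, the levels at which these effects occur can contribute more than $n^{-1/2}$ to a mean.

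This article addresses three questions in the setting of the abstract. (1) How many knots can the unpenalized method use with $2+\gamma$ moments? (2) Can a penalty remove that restriction, and how large may it be? (3) Is any tuning valid for all $\gamma>0$? Theorems 1 and 2 answer all three through one necessary and sufficient condition. They also show that the limit theorem of Chen and Yu (2014) needs a condition linking the tuning to $\gamma$. The lower bounds concern SQRI itself and are not minimax bounds over all estimators.

The closest earlier work falls into three groups.

(i) For central levels, Belloni et al (2019), Chao et al (2017), Volgushev et al (2019) and Cattaneo et al (2024) give expansions of unpenalized series quantile estimators. Their levels stay in a compact subset of $(0,1)$, so tail indices do not enter their growth conditions.

(ii) For tail levels, Chernozhukov (2005) treats linear models. Yoshida (2019) extends the penalized spline theory of Claeskens et al (2009) and Yoshida (2013) to intermediate levels. The effective penalty $\ell$ and the scale $\ell^{-1/(2m)}$ used below appear in his paper. These works estimate tail quantiles, whereas SQRI requires an integral over all levels to accuracy $o_p(n^{-1/2})$.

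(iii) For overfitting, Franguridi et al (2020) and Gibbs et al (2025) study bias and coverage at a fixed level through leave-one-out fits. We borrow that device.

Section 2 defines the estimator and states the results. Section 3 describes the examples that give the lower bounds, and Section 4 specializes to cubic splines. The Appendix contains the conditions and all proofs.

## 2 Admissible Tuning of the SQRI Estimator

Section 2.1 sets up the estimator, Section 2.2 bounds its error at one level, and Section 2.3 gives the admissible region.

### 2.1 The estimator and its tuning

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where $X\in[0,1]$ and $Y$ is observed when $\delta=1$. Write $\pi(x)=\Pr(\delta=1\mid X=x)$. Let $F(\cdot\mid x)$ and $q_\tau(x)$ be the conditional distribution and quantile functions of $Y$. The target is $\theta=E\,g(Y,X)$.

Let $\mathbf B=(B_1,\dots,B_{K+p})^T$ be the B-spline basis of degree $p$ with knots at the multiples of $1/K$. Let $\mathbf D_m$ be the $m$-th difference matrix. Put $\psi_\tau(z)=\tau-1\{z<0\}$ and $\rho_\tau(z)=z\psi_\tau(z)$. The fit is $\hat q_\tau=\mathbf B^T\hat{\mathbf b}(\tau)$, where $\hat{\mathbf b}(\tau)$ is the minimizer of smallest Euclidean norm of
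$$\sum_{i=1}^n\delta_i\rho_\tau\{y_i-\mathbf B^T(x_i)\mathbf b\}+\frac{\lambda_n}{2}|\mathbf D_m\mathbf b|^2. \tag{1}$$
We study
$$\hat\theta_n=\frac1n\sum_{i=1}^n\Big\{\delta_ig(y_i,x_i)+(1-\delta_i)\int_0^1g(\hat q_\tau(x_i),x_i)\,d\tau\Big\}. \tag{2}$$
This is the limit of the estimator with $J$ imputations as $J\to\infty$. Both theorems below therefore also hold when $J=J_n$ grows fast enough.

Throughout, $2\le m\le p$ and
$$K=\lceil n^\kappa\rceil,\quad \frac1{4p+4}<\kappa<\frac12,\qquad \lambda_n=n^v,\quad \beta:=1+(2m-1)\kappa-v\in(0,\infty]. \tag{3}$$
The value $\beta=\infty$ means $\lambda_n=0$.

For $s=\mathbf B^T\mathbf b$, put $P(s)=K^{2m-1}|\mathbf D_m\mathbf b|^2$, and write $P(s,w)$ for the associated bilinear form. Then $P(s)\asymp\int(s^{(m)})^2$. After (1) is divided by $n$, its penalty is $\Lambda P(s)/2$, with normalized penalty
$$\Lambda=\lambda_nK^{1-2m}/n\asymp n^{-\beta}.$$

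Conditions 1–3 are listed in the Appendix. They assign indices $\xi_-,\xi_+\in[0,1/2)$ to the lower and upper tails. A normal tail has index $0$, and a Student tail with $\alpha$ degrees of freedom has index $1/\alpha$. Let $\mathcal M_\gamma$ be the set of pairs (distribution, $g$) satisfying Conditions 1–3 with $\xi_\pm<1/(2+\gamma)$. Every such pair has $E|g(Y,X)|^{2+\gamma}<\infty$.

### 2.2 The error at one quantile level

Let $\omega=(1-\pi)/\pi$ and $h_\tau(x)=\omega(x)\,\partial_\tau g(q_\tau(x),x)$. Define
$$e_\tau=\frac1n\sum_i(1-\delta_i)\{g(\hat q_\tau(x_i),x_i)-g(q_\tau(x_i),x_i)\},$$
$$L_\tau=\frac1n\sum_i\delta_ih_\tau(x_i)\psi_\tau(y_i-q_\tau(x_i)),\qquad R_\tau=e_\tau-L_\tau.$$
With $\mu(x)=E\{g(Y,x)\mid X=x\}$, integration by parts gives
$$\int_0^1h_\tau(x)\psi_\tau(y-q_\tau(x))\,d\tau=\omega(x)\{g(y,x)-\mu(x)\}.$$
Hence
$$\hat\theta_n-\theta=\frac1n\sum_i\Big[\mu(x_i)-\theta+\frac{\delta_i}{\pi(x_i)}\{g(y_i,x_i)-\mu(x_i)\}\Big]+\int_0^1R_\tau\,d\tau. \tag{4}$$

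For a level $\tau$, let $t=\min(\tau,1-\tau)$, and let $\xi$ be the index of the corresponding tail. Set
$$a=t^{-\xi},\quad \ell=\frac{\Lambda a}{t},\quad d=\min(K,\ell^{-1/(2m)}),\quad N=\frac{nt}{d},\quad r^2=\frac1N+\ell+K^{-2p-2}.$$
Here $a$ is the scale of the quantile and $d$ is the effective number of knots. The quantity $N$ is the order of the number of tail observations per effective knot. Levels are called *regular* if $N\ge n^{c_0}$ and $\ell\le n^{-c_0}$ for some fixed $c_0>0$.

An event holds *with overwhelming probability* if its complement has probability $O(n^{-C})$ for every $C$. We write $U\lesssim V$ if, for every $\eta>0$, the inequality $U\le n^\eta V$ holds with overwhelming probability. The probability bounds are uniform over the levels and indices concerned.

**Lemma 1:** Under Conditions 1–3 and (3), there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that $E(|R_\tau|1_{\Omega_n})\le C_\eta t^{-\xi-\eta}$ for all $\tau\in(0,1)$ and $\eta>0$.

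**Lemma 2:** Under the same conditions, the following hold at regular levels.

(i) $\|\hat q_\tau-q_\tau\|_\infty\lesssim ar$.

(ii) $\|\hat q_\tau-\hat q_\tau^{(i)}\|_\infty\lesssim a/N$, where $\hat q_\tau^{(i)}$ is the fit without unit $i$.

(iii) $E(|R_\tau|1_{\Omega_n})\lesssim a\{r^2+(r/(nt))^{1/2}\}$.

### 2.3 The admissible region

Define
$$\beta_-(\gamma)=\frac{3+\gamma}{2+2\gamma}.$$
Put $\beta_+(\gamma,\kappa)=\infty$ if $\kappa\le\gamma/(2+2\gamma)$. Otherwise put
$$\beta_+(\gamma,\kappa)=m+\min\Big\{\frac{3+\gamma-2m}{2+2\gamma},\ (3+\gamma-2m)\Big(\frac12-\kappa\Big)\Big\}.$$

**Theorem 1:** Assume (3) and $\beta_-(\gamma)\le\beta\le\beta_+(\gamma,\kappa)$. For every pair in $\mathcal M_\gamma$, the last term in (4) is $o_p(n^{-1/2})$, and
$$\sqrt n(\hat\theta_n-\theta)\to_d\mathcal N\Big(0,\ \operatorname{Var}\mu(X)+E\frac{\operatorname{Var}\{g(Y,X)\mid X\}}{\pi(X)}\Big).$$

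This variance is the efficiency bound of the nonparametric missing at random model (Robins et al 1994; Chen et al 2008).

**Theorem 2:** Assume (3).

(i) If $\beta<\beta_-(\gamma)$, there are a pair in $\mathcal M_\gamma$ with $g(y,x)=y$ and a constant $c>0$ such that $\Pr(\hat\theta_n-\theta\ge n^{-1/2+c})\to1$.

(ii) If $\beta>\beta_+(\gamma,\kappa)$, there are a pair in $\mathcal M_\gamma$ with $X,Y,\delta$ independent and a constant $c>0$ such that $\Pr(|\hat\theta_n-\theta|\ge n^{-1/2+c})\to1$ along a subsequence.

In both parts, the distribution and $g$ do not depend on $n$.

**Corollary 1:** Under (3), the unpenalized estimator is root-$n$ efficient throughout $\mathcal M_\gamma$ if and only if $\kappa\le\gamma/(2+2\gamma)$.

**Corollary 2:** Under (3), the estimator is root-$n$ efficient throughout $\bigcup_{\gamma>0}\mathcal M_\gamma$ if and only if $\beta=3/2$, that is, $\lambda_n\asymp n^{-1/2}K^{2m-1}$.

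Corollary 1 is the case $\beta=\infty$. For Corollary 2, note that $\beta_+\ge m\ge2$ unless $\gamma<2m-3$ and $\kappa>\gamma/(2+2\gamma)$. In that remaining case, $\beta_+=(3+\gamma+2m\gamma)/(2+2\gamma)$. Thus $\beta_-<3/2<\beta_+$ always, and both endpoints tend to $3/2$ as $\gamma\downarrow0$.

*Remark 1:* The expansion in Theorem 1 applies coordinatewise, so it covers smooth functions of several such means. Condition 3 restricts $g$ to linear growth. We make no claim about $g=y^2$, first-order penalties, or data-driven tuning.

## 3 Examples

Three examples prove Theorem 2. In each, $X$ is uniform and $\alpha=1/\xi$ is slightly larger than $2+\gamma$. Let $\varphi$ be a smooth probability density supported in $[1,2]$.

* **Example 1 (heavy penalty).** Let $Y=e^XZ$ and $\pi(x)=e^x/(1+e^x)$. Here $Z$ is independent of $(X,\delta)$ and has Fréchet distribution function $\exp(-z^{-\alpha})$. Far in the upper tail, the penalty forces the fit close to a polynomial of degree below $m$, which cannot match the shape $e^x$. Convexity of the tail turns this mismatch into an upward error in the mean.

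* **Example 2 (many knots, negligible penalty).** Let $\pi=1/2$, and let $Y$ be independent of $(X,\delta)$ with density proportional to
$$f_\alpha(y)\Big\{1+\sum_{k\ge1}k\,\varphi(y/M_k)\Big\},\qquad M_k=e^{k^2},$$
where $f_\alpha$ is the Student density. Extreme fits climb to the observations in $[M_k,2M_k]$. Being continuous, they also pass through intermediate values that $Y$ takes much less often.

* **Example 3 (many knots, active but light penalty).** Let $\pi=1/2$, and let $Y$ have density $f_\alpha$ independently of $(X,\delta)$. The true quantile curves are constant and incur no penalty. For the test functions in Appendix E, the two quadratic terms involving the squared fitting error cancel. What remains is
$$-\frac{\Lambda}{2}\int g''(q_\tau)\,P(\hat q_\tau)\,dq_\tau,$$
so the roughness of the fitted noise determines the error.

## 4 The Cubic Spline Case

Chen and Yu (2014) use $p=3$ and $m=2$, for which their knot rate is $\kappa=1/9$. Then $\beta=4/3-v$. Within (3), the estimator is efficient throughout $\mathcal M_\gamma$ exactly when
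$$v\le\frac{5\gamma-1}{6+6\gamma}\qquad\text{and, if }\gamma<\tfrac27,\qquad v\ge-\frac{1+7\gamma}{6+6\gamma}.$$

| Moment order $2+\gamma$ | Admissible $v$ in $\lambda_n=n^v$ |
|---|---|
| every order above 2 | $v=-1/6$ |
| 2.2 | $-1/3\le v\le0$ |
| 3 | $v\le1/3$ |
| 4 | $v\le1/2$ |
| 7 | $v\le2/3$ |

The largest exponent displayed in their theorems, $v=2/3$, thus requires seven moments.

*Remark 2:* Their Appendix adds an eigenvalue restriction on $\lambda_n$, condition 1(g). It cannot hold uniformly in $\tau$ when the density vanishes in the tails, as in their simulations. For each fixed $\tau$, it holds eventually if $\lambda_nK\to0$. On that reading, Example 1 with $\kappa=1/9$, $\lambda_n=n^{-1/8}$ and $2<\alpha<47/23$ satisfies their assumptions. By Appendix D, it contradicts the root-$n$ limit in their Lemma 2 for the estimating function $y-\theta$. This remark refers to the 2014 version.

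## Appendix

We use the following conditions.

1. *Design.* $\delta$ and $Y$ are independent given $X$. The density $f_X$ is bounded and bounded away from zero on $[0,1]$. The function $\pi$ is positive and belongs to $C^{p+1}[0,1]$.

2. *Quantiles.* There are $\xi_\pm\in[0,1/2)$ with the following property. Put $\xi=\xi_-$ for $\tau\le1/2$ and $\xi=\xi_+$ otherwise. For each $\eta>0$, uniformly in $(\tau,x)$,
$$\partial_\tau q_\tau(x)\ge C_\eta^{-1}t^{-1-\xi+\eta},\qquad|\partial_\tau^k\partial_x^jq_\tau(x)|\le C_\eta t^{-k-\xi-\eta}\quad(0\le k\le2,\ 0\le j\le p+1).$$

3. *Target.* $|\partial_y^k\partial_x^jg(y,x)|\le C(1+|y|)^{1-k}$ for $j+k\le p+2$.

All these derivatives are assumed continuous. Condition 2 holds in smooth location-scale models with normal, logistic or lognormal errors. It also holds with Student or Fréchet errors when $\alpha>2$.

The letters $c,C$ denote positive constants that may change. Let $d\nu=\pi f_X\,dx$, and call the $K$ knot intervals *cells*. We use three standard facts about splines on equally spaced knots (de Boor 2001).

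* (S1) For $k\le p$, the derivative $s^{(k)}$ is a spline of degree $p-k$. Its coefficients are $K^k$ times the $k$-th differences of those of $s$.
* (S2) On a cell, the supremum of $|s|$, its root mean square, and the largest absolute coefficient active there are equivalent up to constants.
* (S3) Each $f\in C^{p+1}$ has a spline approximant $f^*$ with $\|(f-f^*)^{(k)}\|_\infty\le CK^{k-p-1}\|f^{(p+1)}\|_\infty$ for $k\le p$.

### A: Proof of Lemma 1

Let $\Omega_n$ be the event that, in every interval of length at least $1/(K\log n)$, the numbers of units and of respondents are within a factor two of their expectations. Chernoff's inequality on a grid gives $\Pr(\Omega_n)\to1$.

Put $|s|_*=K^{-1}\sum_{\text{cells}}\sup|s|$. By Markov's inequality for polynomials, $|s|$ exceeds half its cell maximum on a subinterval of length $c/K$. So on $\Omega_n$, for every spline $s$,
$$c\,n^{-1}\sum_i|s(x_i)|\le|s|_*\le Cn^{-1}\sum_i\delta_i|s(x_i)|. \tag{A.1}$$

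Let $M\ge0$. Compare $\hat q_\tau$ in (1) with the constant $\pm M$, taking the plus sign when $\tau>1/2$. Since $t|z|\le\rho_\tau(z)\le(\pm z)_++t|z|$, on $\Omega_n$ we obtain
$$|\hat q_\tau|_*+\frac\Lambda tP(\hat q_\tau)\le C\Big\{M+\frac1n\sum_i|y_i|+\frac1{nt}\sum_i(\pm y_i-M)_+\Big\}. \tag{A.2}$$
For $M=\|q_\tau\|_\infty$, Condition 2 bounds the expectation of the right side by $C_\eta t^{-\xi-\eta}$. Because $g$ is Lipschitz in $y$, (A.1) gives the same bound for $E(|e_\tau|1_{\Omega_n})$. Finally, $E|L_\tau|\le2t\|h_\tau\|_\infty\le C_\eta t^{-\xi-\eta}$. ∎

Taking $M=\max_i|y_i|$ in (A.2) also gives
$$\sup_\tau\|\hat q_\tau\|_\infty\le CK\max_i|y_i|\quad\text{on }\Omega_n. \tag{A.3}$$
Since $EY^2<\infty$, this allows us to ignore events of probability $O(n^{-C})$, for large $C$, in the expectations below.

### B: Proof of Lemma 2

Fix a regular level and drop the subscript $\tau$. Write $\psi_i=\psi_\tau(y_i-q(x_i))$. Here $t\ge1/n$ and $r\le n^{-c}$. By Condition 2, the band $|y-q(x)|\le2a\sqrt r$ lies strictly between the quantiles of levels $\tau\pm t/2$. The conditional density on this band is $n^{o(1)}t/a$.

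**Blocks.** Partition $[0,1]$ into intervals $I$, called blocks, that are unions of cells and have length $\asymp1/d$. Use single cells when $d=K$.

Each squared difference in $P$ corresponds to a B-spline of degree $p-m$. Share it equally among the cells where that B-spline is active. By (S1) and (S2), this gives $P=\sum_IP_I$ with $P_I(w)\asymp\int_I(w^{(m)})^2$. Define
$$\|w\|_I^2=\sum_{j=0}^md^{1-2j}\int_I(w^{(j)})^2,\qquad[w]_I^2=\ell d\,P_I(w).$$
For every spline $w$,
$$\sup_I|w|+d^{-1}\sup_I|w'|+[w]_I\le C\|w\|_I,\qquad\|w\|_I\le C\big(\sup_I|w|+[w]_I\big). \tag{B.1}$$
The first inequality is Sobolev's inequality together with $\ell d^{2m}\le1$. When $d=K$, the second is equivalence of norms on polynomials. When $d<K$, it is the interpolation inequality for derivatives, since then $\ell d^{2m}=1$.

Divide each block into $C_0$ equal *pieces*, with $C_0$ a large fixed integer. Then (B.1) gives the alternative
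$$\|w\|_I\le C_0[w]_I,\quad\text{or}\quad w\text{ has one sign and }|w|\ge\|w\|_I/C_0\text{ on some piece of }I. \tag{B.2}$$

We need two probability bounds.

*Band counts.* For every piece and all $\zeta\in[r,2\sqrt r]$, the number of its respondents with $0<y_i-q(x_i)<a\zeta$ is both $\lesssim N\zeta$ and $\gtrsim N\zeta$. The same holds below $q$. This is Chernoff's inequality at dyadic values of $\zeta$.

*Scores.* Simultaneously for all splines $w$,
$$\Big|\sum_{x_i\in I}\delta_i\psi_iw(x_i)\Big|\lesssim\sqrt N\,\|w\|_I. \tag{B.3}$$
Indeed, Bernstein's inequality shows that all partial sums of $\delta_i\psi_i$ in $I$, ordered by $x_i$, are $\lesssim\sqrt N$. Summation by parts and (B.1) then give (B.3).

**Proof of (i).** We use an exponentially weighted energy estimate, a device familiar from finite element analysis. Let $q^*$ be given by (S3), and put $u_0=(q^*-q)/a$. Then $\|u_0\|_\infty\lesssim r$ and $[q^*/a]_I\lesssim\sqrt\ell\le r$.

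Minimize (1) over splines $s=q^*+au$ for which all coefficients of $u$ lie in $[-\sqrt r,\sqrt r]$. At any minimizer, there are subgradients $\hat\psi_i\in\partial\rho_\tau(y_i-s(x_i))$ such that the linear forms
$$b_I(w)=N^{-1}\sum_{x_i\in I}\delta_i\hat\psi_iw(x_i)-\ell d\,P_I(s/a,w)$$
satisfy $\sum_Ib_I(w)\ge0$ whenever $u-w$ is feasible.

The difference $\hat\psi_i-\psi_i$ vanishes unless $y_i$ lies between $q(x_i)$ and $s(x_i)$. The band counts give
$$\sum_{x_i\in I}\delta_i|\hat\psi_i-\psi_i|\lesssim N(\|u\|_I+r). \tag{B.4}$$
Fix a small $\eta>0$ and let $A=n^\eta$. We claim that, with overwhelming probability,
$$|b_I(w)|\le A(\|u\|_I+r)\|w\|_I,\qquad-b_I(u)\ge A^{-1}\|u\|_I^2-Ar^2. \tag{B.5}$$
The first bound follows from (B.1), (B.3) and (B.4).

For the second, put
$$T_I=N^{-1}\sum_{x_i\in I}\delta_i(\psi_i-\hat\psi_i)(u+u_0)(x_i).$$
The same three estimates show that $|b_I(u)+T_I+[u]_I^2|\lesssim r(\|u\|_I+r)$. Every summand of $T_I$ is nonnegative by convexity. This settles the case $\|u\|_I\le A^{1/2}r$.

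Otherwise apply (B.2). Either $[u]_I\ge\|u\|_I/C_0$, or $u+u_0$ has one sign and modulus at least $\zeta=\|u\|_I/(2C_0)$ on a piece. In the latter case $r\le\zeta\le\sqrt r$, and $\gtrsim N\zeta$ summands are at least $\zeta$. In both cases $T_I+[u]_I^2\gtrsim\|u\|_I^2$, which proves (B.5).

Fix $x_0$, and let $\chi(x)=1/\cosh\{\epsilon d(x-x_0)\}$ with $\epsilon=A^{-3}$. Let $\chi_I$ be its value at the center of $I$. Form $u^\chi$ by multiplying the $j$-th coefficient of $u$ by $\chi(j/K)$. Then $u-u^\chi$ is feasible.

Near $I$, we have $|\chi-\chi_I|\le C\epsilon\chi_I$ and $|\chi^{(k)}|\le C\epsilon d^k\chi_I$ for $1\le k\le m$. The product rule for differences, (S1) and (S2) give
$$\|u^\chi-\chi_Iu\|_I\le C\epsilon\chi_I\|u\|_I.$$
Therefore
$$0\le\sum_Ib_I(u^\chi)\le\sum_I\chi_I\big\{-A^{-1}\|u\|_I^2+Ar^2+CA^{-2}(\|u\|_I+r)\|u\|_I\big\}.$$
As $\sum_I\chi_I\le C/\epsilon$, it follows that $\sum_I\chi_I\|u\|_I^2\le CA^5r^2$. Since $x_0$ and $\eta$ are arbitrary,
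$$\max_I\|u\|_I\lesssim r. \tag{B.6}$$
By (S2), every constrained minimizer is thus interior. By convexity, the constrained and unconstrained minimizers coincide. So (B.4) and (B.6) hold for $u=(\hat q-q^*)/a$, and (i) follows.

The argument is unchanged if one or two units are deleted. If $q$ is constant in $x$, take $q^*=q$. Then (B.6) holds with $N^{-1/2}$ in place of $r$.

**Proof of (ii).** A regression quantile is unchanged when responses move without crossing it (Koenker and Bassett 1978). We need a conditional form of this fact.

Condition on all $(x_i,\delta_i)$. Fix a pattern $\sigma$ of residual signs in $\{-,0,+\}$, and fix the responses whose sign is zero. In (1), replace each other loss term by the linear branch prescribed by $\sigma$, dropping constants. Near any spline with pattern $\sigma$, this convex objective differs from (1) by a constant. Such a spline is therefore the least-norm minimizer of one objective exactly when it is that of the other.

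The modified objective does not involve the remaining responses. So the event that $\hat q$ has pattern $\sigma$ is either empty or a product of half-line constraints on them. Consequently, given the design, the signs and the interpolated responses, $\hat q$ is fixed and the other responses are independent. Each has its original conditional law, truncated to its side of $\hat q$.

By (i), with overwhelming probability $\|\hat q-q\|_\infty\le a\sqrt r$, and every piece has at least $c(1-\tau)n/d$ respondents above $\hat q$ and $c\tau n/d$ below it. This event depends only on the conditioning variables. Let $\zeta=n^\eta/N$ with $\eta$ small. On this event, a response above $\hat q$ lies within $a\zeta$ of it with conditional probability $\gtrsim t\zeta/(1-\tau)$. For a response below, the probability is $\gtrsim t\zeta/\tau$. Hence, with overwhelming probability, each piece has at least $n^{\eta/2}$ responses strictly within $a\zeta$ of $\hat q$ on each side.

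The first-order condition is
$$\sum_j\delta_j\hat\psi_jw(x_j)=n\Lambda P(\hat q,w)\quad\text{for all splines }w. \tag{B.7}$$
Take $w=(\hat q^{(i)}-\hat q)/a$ and $V=\max_I\|w\|_I$. Subtracting the corresponding condition for $\hat q^{(i)}$ yields
$$\sum_{j\ne i}\delta_j(\hat\psi_j-\hat\psi_j^{(i)})w(x_j)+N\sum_I[w]_I^2=-\delta_i\hat\psi_iw(x_i)\le CV.$$
All terms on the left are nonnegative. Apply (B.2) to a block attaining $V$. The first alternative gives $V\le C/N$. Under the second, $V\ge C_0\zeta$ would make the left side at least $(n^{\eta/2}-1)V/C_0$, which is impossible for large $n$. This proves (ii).

**Proof of (iii).** Condition 2 implies $1+|q(x)|\gtrsim a$. Conditions 1–3 then show that $h$ and its first $p+1$ derivatives are $\lesssim a/t$. They also give $|\partial_\tau^2g(q_\tau(x),x)|\lesssim a/t^2$ at levels within $t/2$ of $\tau$.

Apply Hoeffding's inequality to the nonrespondents, conditionally on the response indicators and the respondents' data, and then to their number. By (i), the sum $e_\tau$ differs from $\int\omega\{g(\hat q,x)-g(q,x)\}\,d\nu$ by an amount $\lesssim ar/\sqrt n\le ar^2$. Also $|F(\hat q(x)\mid x)-\tau|\lesssim tr$. A Taylor expansion in the level gives
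$$|e_\tau-\Psi(\hat q)|\lesssim ar^2,\qquad\Psi(s):=\int h(x)\{F(s(x)\mid x)-\tau\}\,d\nu. \tag{B.8}$$

Let $h^*$ be given by (S3). By (B.6), $\ell P(u)\lesssim r^2$, so
$$\Lambda|P(\hat q,h^*)|\lesssim a(\ell+r\sqrt\ell)\lesssim ar^2.$$
Bernstein's inequality and (B.4) give
$$\Big|\frac1n\sum_i\delta_i\hat\psi_i(h-h^*)(x_i)\Big|\lesssim aK^{-p-1}\{(nt)^{-1/2}+r\}\lesssim ar^2.$$
Thus (B.7) implies
$$\Big|\frac1n\sum_i\delta_i\hat\psi_ih(x_i)\Big|\lesssim ar^2. \tag{B.9}$$

Define
$$Z_i=\delta_ih(x_i)\{\psi_\tau(y_i-\hat q^{(i)}(x_i))-\psi_i\}+\Psi(\hat q^{(i)}).$$
By (ii), $|\Psi(\hat q^{(i)})-\Psi(\hat q)|\lesssim a/N$. With overwhelming probability, $\hat\psi_i=\psi_\tau(y_i-\hat q^{(i)}(x_i))$ unless $|y_i-\hat q^{(i)}(x_i)|\le an^\eta/N$. Since $\hat q^{(i)}$ is independent of unit $i$, this last event has probability $\lesssim n^\eta t/N$. Together with (B.8) and (B.9), these facts give
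$$E\Big(\Big|R_\tau-\frac1n\sum_iZ_i\Big|1_{\Omega_n}\Big)\lesssim ar^2. \tag{B.10}$$

It remains to bound the second moment of $\sum Z_i$. We use the deletion argument of Rogers and Wagner (1978). Given the other units, $Z_i$ has mean zero, and (i) gives $EZ_i^2\lesssim(a/t)^2tr$. Let $Z_i^{(j)}$ be $Z_i$ computed from the fit $\hat q^{(ij)}$ that omits both units. For $i\ne j$,
$$EZ_iZ_j=E(Z_i-Z_i^{(j)})(Z_j-Z_j^{(i)}).$$
By (ii), applied to the sample without unit $i$,
$$|Z_i-Z_i^{(j)}|\lesssim(a/t)\big[1\{|y_i-\hat q^{(ij)}(x_i)|\le an^\eta/N\}+t/N\big].$$
The bounds for $i$ and $j$ are independent given the other $n-2$ units. Hence $|EZ_iZ_j|\lesssim(a/N)^2$, and
$$E\Big(\frac1n\sum_iZ_i\Big)^2\lesssim\frac{a^2r}{nt}+\frac{a^2}{N^2}.$$
Combining this with (B.10) proves (iii). ∎

### C: Proof of Theorem 1

Consider one tail, with index $\xi$. At $t=n^{-z}$ we have $d\asymp n^{D(z)}$ and $ad\asymp n^{H(z)}$, where
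$$D(z)=\min\Big\{\kappa,\frac{\beta-(1+\xi)z}{2m}\Big\},\qquad H(z)=\xi z+D(z).$$
Let $z^*=1/(2-2\xi)$, so that $t^{1-\xi}=n^{-1/2}$ at $z=z^*$. For $\xi=\xi_0:=1/(2+\gamma)$,
$$\beta_-=(1+\xi_0)z^*,\qquad\beta\le\beta_+\iff H\le\tfrac12\text{ on }[0,z^*]. \tag{C.1}$$
To see the equivalence, note that only those $z$ with $1/2-\kappa<\xi_0z\le1/(2+2\gamma)$ impose a restriction. For them, $H(z)\le1/2$ reads $\beta\le m+(3+\gamma-2m)\xi_0z$.

Both $z^*$ and $H(z)$, for $z>0$, increase strictly with $\xi$. Also $H(0)\le\kappa<1/2$. Hence, for $\xi<\xi_0$, the assumption $\beta\le\beta_+$ implies $H\le1/2-c$ on $[0,z^*+\eta_0]$ for some $c>0$ and $0<\eta_0<c$.

Let $0<z_1\le z^*+\eta_0$ satisfy $(1+\xi)z_1<\beta$, and put $t_1=n^{-z_1}$. All levels with $t\ge t_1$ are regular, since the exponent of $N$ is $1-H(z)-(1-\xi)z\ge c-\eta_0$.

Now integrate Lemma 2(iii) over $t_1\le t\le1/2$. The integral of $a/N=ad/(nt)$ is $\lesssim n^{-1/2-c}$. A bound of this form also holds for $aK^{-2p-2}$, by (3). It holds for $a(r/(nt))^{1/2}$ because $\xi<1/2$. The remaining term is $a\ell=\Lambda t^{-1-2\xi}$. With Lemma 1, we obtain
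$$\int_{t\ge t_1}E(|R_\tau|1_{\Omega_n})\,d\tau\lesssim\Lambda t_1^{-2\xi}+n^{-1/2-c},\qquad\int_{t\le t_1}E(|R_\tau|1_{\Omega_n})\,d\tau\lesssim t_1^{1-\xi}. \tag{C.2}$$
The second bound holds for every $z_1>0$.

If also $\beta\ge\beta_-$, then $\beta>(1+\xi)z^*$, so we may take $z_1$ slightly above $z^*$. Then $\Lambda t_1^{-2\xi}\le t_1^{1-\xi}\le n^{-1/2-c}$ for some $c>0$. Applying this to both tails gives $\int R_\tau\,d\tau=o_p(n^{-1/2})$. The central limit theorem applied to (4) completes the proof. ∎

### D: Proof of Theorem 2(i)

By (C.1), we can choose $0<\xi<\xi_0$ with $\beta<(1+\xi)/(2-2\xi)$. Take Example 1 with any such $\xi$. It has $\xi_+=\xi$, $\xi_-=0$ and $\omega=e^{-x}$. Its quantiles are $q_\tau(x)=e^xQ(\tau)$, where $Q(\tau)=(-\log\tau)^{-\xi}$.

Put $t_0=\Lambda^{1/(1+\xi)}$ and $a_0=t_0^{-\xi}$. Each of $1/t_0$, $nt_0$ and $\sqrt n\,t_0^{1-\xi}$ grows as a positive power of $n$. Fix $\eta>0$ small relative to these powers, and define the window
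$$W=\{\tau:\ t_0n^{-\eta}\le1-\tau\le t_0n^\eta\}.$$

**(1) Levels outside $W$.** Since $\beta<3/2<\beta_+$, the bounds (C.2) apply. Use them at the two ends of $W$, and in the lower tail with $z_1=\min(\beta-\eta,1/2)$. Also, $\int E|L_\tau|\,d\tau\le\int\|h_\tau\|_\infty(t/n)^{1/2}d\tau=O(n^{-1/2})$. For small $\eta$, (4) becomes
$$\hat\theta_n-\theta=\int_We_\tau\,d\tau+O_p\big[n^{o(1)}t_0^{1-\xi}\{n^{-(1-\xi)\eta}+n^{-2\xi\eta}\}\big]. \tag{D.1}$$

**(2) Exceedance probabilities in $W$.** The statements in this step hold simultaneously over $W$, with probability tending to one. Apply (A.2) with dyadic $M\asymp a$. We have $E(Y-M)_+\le Cat$, so Markov's inequality for the $O(\log n)$ values of $M$ gives
$$\int|\hat q_\tau|/a+\ell P(\hat q_\tau/a)\le\log^2n. \tag{D.2}$$
On $W$ we have $\ell=(t_0/t)^{1+\xi}\ge n^{-3\eta/2}$. By Sobolev's inequality, $\hat q_\tau$ and its derivative are bounded by $a_0n^{2\eta}$.

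Functions satisfying these bounds have a deterministic net of upper approximants with accuracy $a_0n^{-3\eta}\le an^{-2\eta}$. The logarithm of its cardinality is $O(n^{5\eta})$. Let $s$ be the approximant of $\hat q_\tau$.

Taking $w=1$ in (B.7) shows that at most a fraction $t$ of respondents lie strictly above $\hat q_\tau$, and hence above $s$. Chernoff's inequality over the net, with $nt\ge n^{12\eta}$, gives
$$\int\{1-F(s(x)\mid x)\}\,d\nu\le t(1+n^{-2\eta})\,\nu[0,1]. \tag{D.3}$$
By summation by parts and the root-$n$ uniform rate for empirical distribution functions, $e_\tau$ differs from $\int\{e^{-x}\hat q_\tau-Q(\tau)\}\,d\nu$ by $O_p(a_0n^{2\eta-1/2})$.

**(3) Convexity.** Let $F_Z$ be the distribution function of $Z$, and define
$$\Phi_\tau(z)=z-Q(\tau)-Q'(\tau)\{F_Z(z)-\tau\}.$$
Since $Q(\tau)\sim a$ and $Q'(\tau)\sim\xi a/t$, step (2) gives
$$e_\tau\ge\int\Phi_\tau(e^{-x}s(x))\,d\nu-Can^{-2\eta}. \tag{D.4}$$
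For $-a_0n^{2\eta}\le z\le1$, we have $F_Z(z)\le e^{-1}$, and hence $\Phi_\tau(z)\ge a$. On $[1,\infty)$, the function $F_Z$ is concave, so $\Phi_\tau$ is convex with minimum zero at $Q(\tau)$. Moreover, for fixed $\zeta>0$,
$$a^{-1}\Phi_\tau(a\zeta)\to\zeta-1+\xi(\zeta^{-\alpha}-1),$$
and this limit is positive for $\zeta\ne1$. The integrand in (D.4) is therefore nonnegative. It is at least $ca$ wherever $e^{-x}s(x)/a$ is bounded away from one.

For $t\le t_0n^{-\xi\eta}$, (D.2) shows that $s/a$ is uniformly within $o(1)$ of a polynomial $\Pi$ of degree below $m$. The functions $e^{-x}\Pi(x)-1$ have supremum norms bounded away from zero. They lie in a fixed finite-dimensional space of smooth functions, so each has modulus at least $c$ on an interval of length at least $c$. Thus $e_\tau\ge ca$ at these levels, and
$$\int_We_\tau\,d\tau\ge t_0^{1-\xi}\{cn^{-\xi(1-\xi)\eta}-Cn^{-(1+\xi)\eta}\}.$$
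Because $\xi(1-\xi)<\min(1-\xi,2\xi)$, the first term dominates both the second term and the remainder in (D.1). For small $\eta$, it exceeds $n^{-1/2+c}$. ∎

### E: Proof of Theorem 2(ii)

By (C.1) and continuity, choose $0<\xi<\xi_0$ such that $H(z)>1/2$ for some $z\in(0,z^*)$. We may also require $\xi\ne1/(2m-1)$ and $v+\xi(1-\kappa)\ne0$. Note that $\beta>3/2$. Also $\xi z^*+\kappa>1/2$, which is equivalent to
$$(1-\kappa)(1-\xi)<1/2. \tag{E.1}$$

**Reduction to varying test functions.** It suffices to find one distribution, sample sizes $n_k\to\infty$, and smooth functions $g_k(y)$ with three properties:

* $g_k(0)=0$, and the derivatives $g_k'$ have disjoint compact supports tending to infinity.
* $|g_k^{(j)}(y)|\le C_j(1+|y|)^{1-j}$ for every $j\ge1$.
* The error of $\hat\theta_{n_k}$ for $g_k$ has modulus at least $n_k^{-1/2+2c}$ with probability tending to one.

Indeed, let $U_k$ be independent and uniform on $[-1,1]$. Then $g=\sum_kU_kg_k$ satisfies Condition 3, and the estimation error is linear in $g$. Condition on the data and on all $U_j$ with $j\ne k$. On the event in the third property, the error for $g$ has modulus below $n_k^{-1/2+c}$ with probability at most $n_k^{-c}$.

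The probability of such a small error given $(U_j)_{j\ge1}$ therefore tends to zero in mean. It tends to zero almost surely along a subsequence, and we fix a realization for which it does.

**Case 1: $v+\xi(1-\kappa)<0$.** Use Example 2. As $|y|\to\infty$, its density is $|y|^{-\alpha-1+o(1)}$, and the derivative has modulus at most $|y|^{-\alpha-2+o(1)}$. So Condition 2 holds with $\xi_\pm=\xi$.

Write $M=M_k$ and $\varepsilon=\Pr(M\le Y\le2M)\asymp kM^{-\alpha}$. Choose $n=n_k$ so that $n\varepsilon/K\to c_*$, a small constant to be fixed below. Then $M=(n/K)^{\xi+o(1)}$ and $\lambda_nM\to0$. The following statements hold with probability tending to one, simultaneously for $\tau=1-t$ with $t\in[\varepsilon,2\varepsilon]$.

Call a respondent with $y_i\in[M,2M]$ an *outlier*. There are at most $n\varepsilon$ of them. Let $s_0=c_*M+2M\sum_jB_j$, where the sum is over B-splines active on a cell containing an outlier. Then $s_0$ lies above every outlier. Since $\rho_{1-t}(z)=z_+-tz$, the objective (1) at $s_0$ is at most
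$$\sum_iy_i1\{y_i>c_*M,\ y_i\notin[M,2M]\}+2\varepsilon\sum_i|y_i|+C\lambda_nM^2n\varepsilon+2\varepsilon\sum_is_0(x_i).$$
The first term has expectation $O(nM^{1-\alpha})$, so the first three terms are $o_p(n\varepsilon M)$. On $\Omega_n$, the last is at most $Cc_*n\varepsilon M$. The minimum of (1) is thus at most $C_1c_*n\varepsilon M$, with $C_1$ independent of $c_*$.

Two consequences follow. First, at most $8C_1c_*n\varepsilon$ outliers have $\hat q_\tau(x_i)<3M/4$, since each costs at least $M/8$. Second, $\rho_\tau(z)\ge\varepsilon|z|$ and (A.1) give $|\hat q_\tau|_*\le C_2c_*M$, with $C_2$ independent of $c_*$.

Form disjoint groups of $G=\lceil64C_2\rceil$ consecutive cells. Choose $c_*$ so that $c_*G\le1$ and $9C_1c_*\le1/16$. A group contains an outlier with limiting probability $1-e^{-c_*G/2}\ge c_*G/3$. These events are negatively correlated, so by Chebyshev's inequality at least $c_*K/4$ groups contain an outlier.

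Discard the groups containing an outlier with $\hat q_\tau(x_i)<3M/4$. Discard also the groups in which the cell maxima of $|\hat q_\tau|$ sum to at least $GM/4$. Each rule removes at most $c_*K/16$ groups.

In each remaining group, $\hat q_\tau$ takes a value below $M/4$ and a value at least $3M/4$. Its derivative there is bounded by $CKGM$. So it lies in $[M/4,3M/4]$ on an interval of length at least $c/K$. By Chernoff's inequality, all such intervals contain at least $cn/K$ nonrespondents.

Let $g_k(y)=M\phi(y/M)$, where $\phi\ge0$ is smooth, equals one on $[1/4,3/4]$, and vanishes outside $[1/8,7/8]$. Integration over $t\in[\varepsilon,2\varepsilon]$ gives $\hat\theta_n\ge c\varepsilon M$. In contrast, $Eg_k(Y)=O(M^{1-\alpha})=o(\varepsilon M)$. Since $\varepsilon M=n^{-(1-\kappa)(1-\xi)+o(1)}$, (E.1) completes this case.

**Case 2: $v+\xi(1-\kappa)>0$.** Use Example 3.

**(1) Choice of scales.** The function $D$ equals $\kappa$ up to $z_K=(\beta-2m\kappa)/(1+\xi)$ and decreases strictly afterwards. In this case $z_K<1-\kappa$.

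The exponent $1-z-D(z)$ of $N$ is strictly decreasing. Its zero $z_N$ satisfies $\max(0,z_K)<z_N<1$, where the last inequality uses $\beta>1+\xi$. The function $H$ increases up to $z_K$. If $z_N<z^*$, then $H(z_N)=1-(1-\xi)z_N>1/2$. Hence there are points
$$\max(0,z_K)<z_1<z_2<z_N\quad\text{with}\quad H(z_1),H(z_2)>1/2.$$
On this interval $H$ is affine with nonzero slope $\xi-(1+\xi)/(2m)$, so $H(z_1)\ne H(z_2)$.

Put $A_j=n^{\xi z_j}$. Define $g_n=0$ on $(-\infty,A_1]$ and
$$g_n''(y)=A_1^{-1}\varphi(y/A_1)-A_2^{-1}\varphi(y/A_2).$$
Then $|g_n|\le2A_2$, and $g_n$ is constant beyond $2A_2$. Along a sufficiently sparse sequence of sample sizes, these functions have the first two properties in the reduction.

Choose $z_3\in(\max\{z_2,1-D(z_2)\},z_N)$. The levels with $t<n^{-z_3}$ contribute at most $CA_2n^{-z_3}\le n^{H(z_2)-1-c}$ to $\int|e_\tau|\,d\tau$. All other levels are regular. At these, Lemma 2(i) gives $e_\tau=0$ with overwhelming probability unless $\tau$ belongs to
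$$\mathcal T=\{\tau:A_1/2\le q_\tau\le4A_2\}.$$

Statements holding with overwhelming probability at each level may be integrated. Indeed, by Fubini's theorem the exceptional levels have measure $O_p(n^{-C})$ for every $C$. By (A.2) and (A.3), all our integrands are bounded in probability by a fixed power of $n$.

**(2) The reduction in the objective.** Fix $\tau\in\mathcal T$. Put $\Delta=\hat q_\tau-q_\tau$ and $u=\Delta/a$, and now take $r=N^{-1/2}$. As noted after (B.6), $\max_I\|u\|_I\lesssim r$.

Consider the decrease in (1) on moving from the constant $q_\tau$ to $q_\tau+aw$, divided by $nat$. By the identity of Knight (1998), it equals
$$\mathcal G(w)=S(w)-Q_n(w)-\tfrac12\ell P(w),$$
where
$$S(w)=\frac1{nt}\sum_i\delta_i\psi_iw(x_i),\qquad Q_n(w)=\frac1{nt}\sum_i\delta_i\int_0^{w(x_i)}\big[1\{y_i\le q_\tau+a\zeta\}-1\{y_i\le q_\tau\}\big]d\zeta\ge0.$$
Let $k_\tau=a/(tq_\tau')\asymp1$, where $q_\tau'=\partial_\tau q_\tau$. Let $\bar r=n^\eta r$ with $\eta$ small. With overwhelming probability, uniformly over $\max_I\|w\|_I\le\bar r$,
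$$Q_n(w)=\tfrac12k_\tau\int w^2d\nu+O(n^{-c}r^2). \tag{E.2}$$

To prove this, split each block into $\lceil N^{1/4}\rceil$ equal parts, and replace $w$ by one of its values on each part. By (B.1) and the band counts, both $Q_n(w)$ and $\int w^2d\nu$ change by an amount $\lesssim\bar r^2N^{-1/8}$. In each part, consider the count of responses between $q_\tau$ and $q_\tau+a\zeta$. By Bernstein's inequality on a grid, it differs from its mean by an amount $\lesssim(N^{3/4}\bar r)^{1/2}$, uniformly for $|\zeta|\le C\bar r$. These deviations contribute $\lesssim\bar r^2N^{-1/8}$ to $Q_n$. The Student density varies by a factor $1+O(\bar r)$ on this band, which proves (E.2).

Put $\mathcal A=k_\tau\int u^2d\nu+\ell P(u)\lesssim r^2$. For $0<\epsilon\le1$, the inequalities $\mathcal G((1\pm\epsilon)u)\le\mathcal G(u)$ and (E.2) give
$$|S(u)-\mathcal A|\le\epsilon\mathcal A/2+Cn^{-c}r^2/\epsilon.$$
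Take $\epsilon=n^{-c/2}$. With a smaller $c$, we obtain
$$\mathcal G(u)=\tfrac12\mathcal A+O(n^{-c}r^2). \tag{E.3}$$

**(3) The roughness of the fit.** We show that
$$r^2\lesssim\ell P(u)\lesssim r^2. \tag{E.4}$$
The upper bound follows from (B.6).

On $\mathcal T$, both $d$ and $K/d$ exceed a positive power of $n$, and $\ell d^{2m}=1$. Sampling coefficients from a fixed smooth bump gives a spline $w_I$ supported in $I$, equal to one on its middle third, with $\|w_I\|_I\le C$.

Given the design, the variables $S_I=N^{-1}\sum_i\delta_i\psi_iw_I(x_i)$ are independent. For designs in an event of overwhelming probability, the Berry–Esseen theorem shows that each $|S_I|$ exceeds $cr$ with probability at least $1/2$. Hence $d^{-1}\sum_I|S_I|\ge cr$ with overwhelming probability.

Apply (E.2) to $w=c_1r\sum_I\operatorname{sign}(S_I)w_I$, with $c_1$ a small constant. This gives $\mathcal G(w)\ge cr^2$, and therefore $S(u)\ge\mathcal G(u)\ge cr^2$.

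Next apply (B.3) to longer blocks, with $d$ replaced by $dn^{-\eta}$. The Cauchy–Schwarz and interpolation inequalities yield
$$S(u)\lesssim n^{-\eta/2}r\Big\{\int u^2dx+n^{2m\eta}\ell P(u)\Big\}^{1/2}.$$
Since $\int u^2dx\lesssim r^2$, we must have $\ell P(u)\ge n^{-2m\eta}r^2$ with overwhelming probability. As $\eta$ is arbitrarily small, (E.4) follows.

**(4) Integration over levels.** Here respondents and nonrespondents have the same design measure $\nu$. Expand $g_n$ to second order, and use blockwise summation by parts to compare their empirical measures with $\nu$. Each comparison costs a factor $\lesssim(d/n)^{1/2}=r\sqrt t$, and $t\le Cn^{-z_1}$ on $\mathcal T$. Thus
$$e_\tau=g_n'(q_\tau)\frac1n\sum_i\delta_i\Delta(x_i)+\frac12g_n''(q_\tau)\int\Delta^2d\nu+O(n^{-c}ar^2). \tag{E.5}$$

We now differentiate the optimal value in $\tau$, a regression analogue of the device of Vervaat (1972). Let $\Gamma(\tau)=at\,\mathcal G(u)$. The minimum of (1) is concave in $\tau$, with derivative $\sum_i\delta_i\{y_i-\hat q_\tau(x_i)\}$ almost everywhere. So $\Gamma$ is absolutely continuous on $\mathcal T$, and
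$$\Gamma'(\tau)=\frac1n\sum_i\delta_i\Delta(x_i)-\frac{q_\tau'}n\sum_i\delta_i\psi_i.$$
The first term in (E.5) is therefore $L_\tau+g_n'(q_\tau)\Gamma'(\tau)$. Integrate by parts, noting that $g_n'(q_\tau)$ vanishes at both ends of $\mathcal T$. By (E.3),
$$q_\tau'\Gamma(\tau)=\tfrac12\int\Delta^2d\nu+\tfrac12q_\tau'\Lambda P(\hat q_\tau)+O(n^{-c}a^2r^2).$$
The terms containing $\int\Delta^2d\nu$ cancel. With $H_*=\max\{H(z_1),H(z_2)\}$, we have $\int_{\mathcal T}ar^2d\tau\lesssim n^{H_*-1}$. Hence
$$\int_{\mathcal T}R_\tau\,d\tau=-\frac12\int_{\mathcal T}g_n''(q_\tau)\,\Lambda P(\hat q_\tau)\,dq_\tau+O_p(n^{H_*-1-c}).$$

By (E.4), $\Lambda P(\hat q_\tau)=at\,\ell P(u)=n^{o(1)}ad/n$. The two parts of $g_n''$ thus contribute amounts of sizes $n^{H(z_1)-1+o(1)}$ and $n^{H(z_2)-1+o(1)}$. Their exponents differ, so they cannot cancel.

Since $|g_n'|\le1$, the first sum in (4) and $\int|L_\tau|\,d\tau$ are $O_p(n^{-1/2})$. Step (1) controls the levels outside $\mathcal T$. The error for $g_n$ therefore has modulus $n^{H_*-1+o_p(1)}$, with $H_*>1/2$. The reduction now completes the proof. ∎
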